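# High-dimensional isotropic dynamics of Muon for arbitrary teachers, from proportional to quadratic batch size

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon updates a weight matrix with an orthogonalized stochastic gradient. In isotropic matrix regression, existing high-dimensional theories describe it by a recursion for the risk alone, derived for a batch size $B$ proportional to the width $N$. We prove a risk recursion, with polynomially small error, for every teacher and every batch size from order $N$ to order $N^2$. It covers exact orthogonalization and Frobenius-normalized Newton–Schulz iterations, at any depth for convergent schemes. The drift depends on the singular values of the error. For a flat error of rank $r$ and $N\ll B\ll N^2$, exact Muon obeys the scalar recursion precisely when $B\ll Nr$. We obtain learning curves on both sides of this threshold. Above it, and for $B\ll N^2/\log^2N$, optimally tuned Muon on square matrices needs $(9\pi^2/64+o(1))N^2\log(B/Nr)$ samples to halve the risk, and it can attain this rate only by first increasing the risk.

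## 1. Introduction

Choosing a batch size and a learning rate for a large model requires knowing how an optimizer responds to gradient noise as the dimension grows. For Muon [8] this response is nonlinear, because Newton–Schulz (NS) iterations push the singular values of each update toward one.

Wang, Paquette and Agarwala [16] introduced a matrix regression model for this question. Their main result [16, Theorem 4] is a risk recursion for one NS step with $B\asymp N$. It assumes approximately Gaussian residuals and a free-probability approximation of the gradient moments. Paquette et al. [14] then proved finite-horizon deterministic dynamics for a ridge-regularized polar map, allowing momentum and anisotropic data. They also take $B\asymp N$, impose hypotheses on the initial state, and obtain kernels that do not depend on the error matrix. In other models, Chen et al. [3] find a linear mean response to weak signals in fixed dimension, Davis and Drusvyatskiy [6] relate one-step descent to the effective rank of the gradient, and Kim et al. [9] identify critical batch sizes for associative memory.

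We remove both approximations from the recursion of [16] and extend it to all error matrices, to $N\lesssim B\lesssim N^2$, and to deep or exact orthogonalization. This exposes an effect absent from the dynamics of [14, 16]: the response of Muon saturates on singular directions that rise above the sampling noise. We compute the saturation explicitly and deduce learning curves and a sharp sample complexity.

Our proofs use the classical leave-one-out resolvent method, with the semi-metric of Louart and Couillet for stability (see [4, 10]). Related spiked matrices appear in [2], and sums with data-dependent weights in [11]. We control the discontinuity of the polar map with a transportation inequality on the rotation group [12, 13].

Sections 2 and 3 describe the model and the algorithms. Section 4 states the results and Section 5 discusses them. Proofs are in Appendices A–C.

## 2. Preliminaries

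We use the model of [16]. Write $m=N_{\rm out}$ and $n=N_{\rm in}$, transposing if necessary so that $m\ge n$. A sample consists of independent standard Gaussian vectors $u\in\mathbb R^m$ and $v\in\mathbb R^n$, and has loss $\frac12(u^\top(W-W^\star)v)^2$. Put
$$\Delta=W-W^\star,\qquad \rho=\|\Delta\|_F,\qquad \Theta=\Delta/\rho,\qquad z=u^\top\Theta v .$$
The risk is $\mathscr R(W)=\rho^2/2$. By rotation invariance we describe each step in bases where $\Theta$ is diagonal, with entries $\theta_1,\dots,\theta_n\ge0$. We set $\theta_j=0$ for $j>n$.

Let $N=\sqrt{mn}$. For a fixed $\Lambda$, we assume throughout that
$$\phi:=m/N\le\Lambda,\qquad \gamma:=B/N\ge1/\Lambda,\qquad \delta:=B/N^2\le\Lambda. \tag{1}$$
The gradient on a fresh batch and its rescaled version are
$$G=\frac\rho B\sum_{i=1}^Bz_iu^{(i)}v^{(i)\top},\qquad X=\frac{\sqrt\gamma}{\rho}\,G .$$
Wick's formula gives $\mathbb EX=\sqrt\gamma\,\Theta$ and
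$$\mathfrak s^2:=\mathbb E\|X\|_F^2=\big(B-1+(m+2)(n+2)\big)/N\asymp N .$$

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for Schatten norms. An odd function $f$ acts on a matrix through its singular values, with $\operatorname{sign}(0)=0$. Thus $f(\mathcal H(A))=\mathcal H(f(A))$ for $\mathcal H(A)=\left(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right)$. For symmetric $H,H'$ with eigenpairs $(\lambda_i,p_i)$ and $(\lambda'_k,p'_k)$,
$$\|f(H)-f(H')\|_F^2=\sum_{i,k}|f(\lambda_i)-f(\lambda'_k)|^2\langle p_i,p'_k\rangle^2. \tag{2}$$
In particular, Lipschitz constants carry over to the Frobenius norm.

## 3. Optimization Algorithms

Let $\mathscr F_t$ be the history up to $W_t$. A *schedule* is any sequence of $\mathscr F_t$-measurable learning rates $\eta_t$. It may depend on the current risk.

### 3.1. Stochastic gradient descent

SGD sets $W_{t+1}=W_t-\eta_tG$. By the moments above, its best expected one-step contraction factor is $1-\gamma/\mathfrak s^2$ [16, Theorem 1]. When $B\ll N^2$, it therefore needs $(1+o(1))N^2\log(1/q)$ samples to multiply the expected risk by $q$, whatever the teacher.

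### 3.2. Muon

As in [16, Theorem 4], there is no momentum, and $W_{t+1}=W_t-\eta_tO_t$. We associate with each update an odd function $f$, its *profile*.

**Exact Muon** has $O=\operatorname{sign}(G)$ and $f=\operatorname{sign}$.

**NS Muon** uses an odd polynomial $\Phi$ with $\ell=\Phi'(0)>0$:
$$O=\frac{\Phi^{\circ K}(G/\|G\|_F)}{\min(1,\lambda)},\qquad \lambda=\frac{\ell^K}{\mathfrak s}.$$
The deterministic denominator only rescales the learning rate. We allow two cases.

- The depth $K$ is fixed and $\Phi$ is arbitrary. This includes the update of [16] and the usual five tuned steps.
- The depth $K$ depends on $N$ in any way and $\Phi$ is *convergent*: $\ell>1$, $\Phi(1)=1$, $\Phi'(1)=0$, and $x<\Phi(x)\le1$ on $(0,1)$. This includes the classical cubic and quintic schemes.

If $\lambda>N^{c_1}$, for a small constant $c_1>0$ fixed in Appendix B, the profile is $\operatorname{sign}$. Otherwise it is
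$$f(x)=(\chi\cdot\Phi^{\circ K})(x/\mathfrak s)/\min(1,\lambda).$$
Here $\chi$ is a fixed even smooth cutoff, equal to one on $[-1,1]$ and supported sufficiently close to that interval.

Constants $C,c>0$ may depend on $\Lambda$, $\Phi$, $\chi$, and on $K$ in the fixed-depth case. They do not depend on $\Delta$, $B$ or $N$, and $N$ is always large.

## 4. Main results

The recursion is determined by two scalar equations. For $\zeta,a,b$ in the upper half-plane $\mathbb C_+$, let $h=(1-abz^2/\gamma)^{-1}$ and
$$P_j=\mathbb E[hz^2u_j^2],\qquad S_j=\sqrt\gamma\,\mathbb E[hzu_jv_j],\qquad d_j=S_j^2-(\zeta+aP_j)(\zeta+bP_j),$$
with $S_j=0$ for $j>n$. By Lemma 7, the system
$$a=\frac1N\sum_{j\le m}\frac{\zeta+aP_j}{d_j},\qquad b=\frac1N\sum_{j\le n}\frac{\zeta+bP_j}{d_j} \tag{3}$$
has a unique solution in $\mathbb C_+^2$. It defines a positive measure $\mu$ and finite signed measures $\nu_j$ through
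$$b=\int\frac{\mu(dx)}{x-\zeta},\qquad \frac{S_j}{d_j}=\int\frac{\nu_j(dx)}{x-\zeta}.$$

**Theorem 1 (Muon risk recursion for every teacher)** *Assume (1), and let $W_t\ne W^\star$ be arbitrary. For exact or NS Muon with profile $f$, put $\psi_j=\int f\,d\nu_j$. Put $\mathscr V=\min(B,n)$ if $f=\operatorname{sign}$, and $\mathscr V=N\int f^2d\mu$ otherwise. Then*
$$\big\|\mathbb E[O_t|\mathscr F_t]-\operatorname{diag}(\psi_j)\big\|_F\le C\sqrt\gamma\,N^{-c}, \tag{4}$$
*and*
$$\mathbb E[\mathscr R(W_{t+1})|\mathscr F_t]=\mathscr R(W_t)-\eta_t\rho_t\sum_j\theta_j\psi_j+\frac{\eta_t^2}2\mathscr V+O\Big(N^{-c}\big(|\eta_t|\rho_t\sqrt\gamma+\eta_t^2N\big)\Big). \tag{5}$$
*For exact Muon with $\delta\le c_0$, a small constant, the matrix in (4) also has operator norm at most $CN^{-c}$.*

**Remark 2** *The setting of [16, Theorem 4] is $K=1$ with $\gamma$ fixed. Even there the residual need not be nearly Gaussian: for a rank-one error it is a product of two normal variables. System (3) uses its exact law.*

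From now on we consider exact Muon with $m/n$ fixed. Between the two batch regimes studied in [16], the solution of (3) becomes explicit. Define
$$\psi(x)=\frac{2x}\pi\int_0^{1/\phi}\sqrt{\frac{(\phi-w)(\phi^{-1}-w)}{w}}\;\frac{dw}{(1+x^2w)^2},\qquad \kappa=\psi'(0). \tag{6}$$
For square matrices,
$$\psi(x)=\frac2\pi\Big[\frac1x+\Big(1-\frac1{x^2}\Big)\arctan x\Big],\qquad \kappa=\frac8{3\pi}.$$

**Corollary 3 (Saturation and the closure threshold)** *Let $N\ll B\ll N^2$. Uniformly in $\Theta$,*
$$\|\mathbb EO-\psi(\sqrt\gamma\,\Theta)\|_F=o(\sqrt\gamma).$$
*The operator norm of this difference is $o(1)$, uniformly over $\sqrt\gamma\|\Theta\|\le1$. The drift $\mathbb E\langle\Delta,O\rangle$ is asymptotic to $\kappa\sqrt{2\gamma\mathscr R}$ if and only if*
$$\sum_j\theta_j^2\,\mathbf 1\{\gamma\theta_j^2>\epsilon\}\to0\quad\text{for every }\epsilon>0.$$
*For an error with $r$ equal nonzero singular values, this condition is $B\ll Nr$.*

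The scalar drift $\kappa\sqrt{2\gamma\mathscr R}$ corresponds to the large-batch limit of the momentum-free isotropic kernel in [14]. A rank-one error, however, has drift at most $\sqrt{2\mathscr R}$. So no recursion in the risk alone can hold for all errors, already when $B/N$ is a large constant. The next theorem supplies a state that does close.

**Theorem 4 (Learning curves for every teacher)** *Let $N\ll B\ll N^2$ and $\|\Delta_0\|_F=1$. Take $\eta_t=\hat\eta(t\delta)\sqrt\gamma/N$ for a fixed continuous $\hat\eta\ge0$ on $[0,\tau_0]$. Let*
$$\dot s_j=-\frac{\hat\eta}{\sqrt\gamma}\,\psi\Big(\frac{\sqrt\gamma\,s_j}{\varrho}\Big),\qquad \dot e=-\frac{2\kappa\hat\eta}{\varrho}\,e+\frac{\hat\eta^2}\phi,\qquad \varrho^2=\sum_js_j^2+e, \tag{7}$$
*where $s_j(0)$ are the singular values of $\Delta_0$ and $e(0)=0$. Then, uniformly in $\Delta_0$,*
$$\max_{t\le\tau_0/\delta}\big|\mathscr R(W_t)-\tfrac12\varrho(t\delta)^2\big|\to0\quad\text{in probability.}$$

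Here $s_j$ is the surviving signal and $e$ is the energy of the accumulated noise. Increasing $e$ moves the signal toward the linear part of $\psi$, and an optimal schedule has to exploit this. Let $\mathsf S_q$ be the least number of samples $Bt$ for which some schedule achieves $\mathbb E\mathscr R(W_t)\le q\mathscr R(W_0)$.

**Theorem 5 (Sharp sample complexity)** *Let $N\ll B\ll N^2/\log^2N$, let $\Delta_0$ have $r$ equal nonzero singular values, and fix $q\in(0,1)$. If $B/(Nr)$ tends to $0$ or to $\infty$, then*
$$\mathsf S_q=(1+o(1))\,\frac{N^2}{\phi\kappa^2}\,\log\frac{1+B/(Nr)}q .$$
*If $B/(Nr)\to\infty$, any schedule that keeps $\mathbb E\mathscr R(W_t)=O(\mathscr R(W_0))$ throughout needs $\Omega\big(N^2\sqrt{B/(Nr)}\big)$ samples.*

The greedy schedule is optimal for the scalar isotropic recursion [14, Section 3.1]. It never increases the expected risk, so it is far from optimal above the threshold. The optimal rate is approached by taking one very large step and then using a learning rate proportional to $\sqrt{\mathscr R}$.

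In the large batch regime, the state is the whole singular value distribution.

**Theorem 6 (Large batch dynamics)** *Let $\delta\to\delta_\infty\in(0,\infty)$ and $\eta_t=\hat\eta_t/\sqrt N$ with fixed numbers $\hat\eta_t$. Suppose the empirical singular value law of $\sqrt N\Delta_0$ converges to $\pi_0$ in the Wasserstein distance $W_2$. Given $\pi_t$ with $\varrho_t^2:=\phi^{-1}\int x^2d\pi_t>0$, let $\pi_{t+1}$ be the limiting singular value law of*
$$A-\hat\eta_t\operatorname{sign}\big(A+\varrho_tZ/\sqrt{\delta_\infty N}\big),$$
*where the singular value law of $A$ tends to $\pi_t$ in $W_2$ and $Z$ is an independent standard Gaussian matrix. These limits exist. For each $t$ for which $\pi_t$ is so defined, the singular value law of $\sqrt N\Delta_t$ tends to $\pi_t$ in $W_2$ and $\mathscr R(W_t)\to\varrho_t^2/2$, both in probability.*

## 5. Discussion

With isotropic data, the expected risk of SGD does not depend on the shape of the teacher, while that of Muon does. Once a singular value of the error exceeds the noise level $\rho\sqrt{N/B}$, further samples barely increase the mean step in its direction. For flat teachers this places the critical batch size at order $Nr$, compared with $N^2$ for SGD.

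Our results do not treat momentum or anisotropic data, both of which [14] allows in the proportional regime. For $B\asymp N$ we prove the one-step recursion but no trajectory limit. Non-convergent NS polynomials are covered only at fixed depth. A natural next question is whether momentum moves the threshold $Nr$ by enlarging the effective batch.

## References

[1] G. Anderson, A. Guionnet, O. Zeitouni. *An Introduction to Random Matrices*. Cambridge University Press, 2010.

[2] F. Benaych-Georges, R. R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.* 111, 2012.

[3] X. Chen, B. Li, L. Wang, P. Lu. When and how does Muon precondition? The role of structured gradient noise. arXiv:2610.31728, 2026.

[4] C. Chouard. Quantitative deterministic equivalent of sample covariance matrices with a general dependence structure. arXiv:2211.13044, 2022.

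[5] E. B. Davies. *Spectral Theory and Differential Operators*. Cambridge University Press, 1995.

[6] D. Davis, D. Drusvyatskiy. When do spectral gradient updates help in deep learning? Preprint, 2025.

[7] D. Freedman. On tail probabilities for martingales. *Ann. Probab.* 3, 1975.

[8] K. Jordan et al. Muon: An optimizer for hidden layers in neural networks, 2024.

[9] J. Kim, E. Nichani, D. Wu, A. Bietti, J. D. Lee. Sharp capacity scaling of spectral optimizers in learning associative memory. arXiv:2603.26554, 2026.

[10] C. Louart. Resolvent convergence under heterogeneous second-moment profiles and quadratic-form control. arXiv:2109.02644.

[11] Y. M. Lu, G. Li. Phase transitions of spectral initialization for high-dimensional non-convex estimation. *Inf. Inference* 9, 2020.

[12] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

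[13] F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173, 2000.

[14] E. Paquette, N. Marshall, L. Benigni, G. Wang, A. Agarwala, C. Paquette. Phases of Muon: When Muon eclipses SignSGD. arXiv:2605.09552, 2026.

[15] É. Ricard, Q. Xu. A noncommutative martingale convexity inequality. *Ann. Probab.* 44, 2016.

[16] G. Wang, E. Paquette, A. Agarwala. High-dimensional isotropic scaling dynamics of Muon and SGD, 2025.

## Appendix A. The resolvent of the gradient

Let $y=\operatorname{Im}\zeta>0$ and $\omega=(1+|\zeta|)/y$. We write $A\prec A'$ if $A\le C\omega^kA'$ for an absolute constant $k$; in particular $1/y\prec1$. For matrices, $\operatorname{Im}A=(A-A^*)/2i$. The subscripts $11,12,22$ denote blocks of $\mathbb C^m\oplus\mathbb C^n$, and $\Pi_1,\Pi_2$ are the block projections.

For one sample put
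$$\hat z=\frac z{\sqrt\gamma},\qquad Y=\frac1{\sqrt N}\begin{pmatrix}u&0\\0&v\end{pmatrix},\qquad J=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
Then $H:=\mathcal H(X)=\sum_iH_i$ with $H_i=\hat z_iY_iJY_i^\top$. For a $2\times2$ matrix $Q$ with positive definite imaginary part, let $T_Q=(\hat z^{-1}J+Q)^{-1}$.

For a $2\times2$ matrix function $T$ of the sample, let $\mathcal L[T]=B\,\mathbb E_Y[YTY^\top]$. Bessel's inequality for Hermite polynomials of degree two gives
$$\mathcal L[T]=\gamma(\mathbb E_YT_{11})\Pi_1+\gamma(\mathbb E_YT_{22})\Pi_2+\mathcal E,\qquad \|\mathcal E\|_F\le C\gamma\|T\|_{L^2(Y)}. \tag{8}$$

### A.1. The fixed point

For $D=\operatorname{diag}(a,b)$ we have $T_D=h\left(\begin{smallmatrix}-b\hat z^2&\hat z\\ \hat z&-a\hat z^2\end{smallmatrix}\right)$. Define
$$\Sigma_D=\mathcal L[T_D],\qquad M_D=(\Sigma_D-\zeta)^{-1},\qquad \mathcal T_k(D)=N^{-1}\operatorname{tr}\Pi_kM_D,$$
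and $\mathcal T=\operatorname{diag}(\mathcal T_1,\mathcal T_2)$. Since $\operatorname{Im}T_D=-T_D(\operatorname{Im}D)T_D^*$, the matrix $M_D$ has positive imaginary part and norm at most $1/y$.

The residual is unchanged by negating or swapping the pair $(u_j,v_j)$, and by negating $u_j$ for $j>n$. Hence $M_D$ splits into the blocks
$$\frac1{d_j}\begin{pmatrix}\zeta+aP_j&S_j\\S_j&\zeta+bP_j\end{pmatrix},$$
with only the upper left entry present for $j>n$. So (3) is the equation $D=\mathcal T(D)$.

Call $D$ *regular* if $\|D\|\le\phi/y$ and $y\operatorname{Im}D\succeq c\omega^{-2}$. By Chebyshev's inequality, this holds whenever $a,b$ are Stieltjes transforms of measures with masses $\phi,1/\phi$ and second moments at most $C$.

**Lemma 7** *The map $\mathcal T$ has a unique fixed point $D$. It is regular, and purely imaginary when $\zeta$ is. The matrix $M=M_D$ is the Stieltjes transform of a real positive semidefinite matrix-valued measure $\mathsf M$ of total mass $I$. Every regular $\tilde D$ satisfies $\|\tilde D-D\|\prec\|\tilde D-\mathcal T(\tilde D)\|$.*

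**Proof** Let $\mathsf d(D,D')=\|(\operatorname{Im}D)^{-1/2}(D-D')(\operatorname{Im}D')^{-1/2}\|$. We have
$$M_D-M_{D'}=M_D\,\mathcal L[T_D(D-D')T_{D'}]\,M_{D'},\qquad \operatorname{Im}M_D=M_D\big(y+\mathcal L[T_D(\operatorname{Im}D)T_D^*]\big)M_D^* .$$
The second identity also holds with the adjoints on the left. Cauchy–Schwarz gives
$$|\mathcal T_k(D)-\mathcal T_k(D')|^2\le\mathsf d(D,D')^2\Big(\operatorname{Im}\mathcal T_k(D)-\frac yN\|\Pi_kM_D\|_F^2\Big)\operatorname{Im}\mathcal T_k(D').$$
Since $N^{-1}\|\Pi_kM_D\|_F^2\ge|\mathcal T_k(D)|^2/\phi$, it follows that
$$\mathsf d(\mathcal TD,\mathcal TD')\le\mathsf d(D,D')\max_k\big(1-y\operatorname{Im}\mathcal T_k(D)/\phi\big)^{1/2}. \tag{9}$$
This proves uniqueness.

Iterate $\mathcal T$ from $-\operatorname{diag}(\phi,1/\phi)/\zeta$. Each iterate is analytic in $\zeta$ and purely imaginary at $\zeta=iy$. At such points $0<h\le1$, $0<P_j\le3$ and, by Bessel's inequality, $\sum_jS_j^2\le\gamma$. Each diagonal entry $g$ of the $j$th block therefore satisfies
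$$0\le1-y\operatorname{Im}g(iy)\le(3\phi+S_j^2)/y^2 .$$
By the Nevanlinna representation, $g$ is the transform of a probability measure with second moment at most $3\phi+S_j^2$. As $\gamma\le\Lambda N$, all iterates are regular.

The factor in (9) is then at most $1-c\omega^{-2}$, so the iterates converge locally uniformly to a fixed point. The same bounds pass to the limit and give $\mathsf M$, which is real because $M$ is symmetric.

Finally let $\varepsilon=\|\tilde D-\mathcal T\tilde D\|$ and fix a small $c'>0$. If $\varepsilon\ge c'\omega^{-4}/y$, the last claim follows from $\|\tilde D-D\|\le2\phi/y$. Otherwise $\operatorname{Im}\mathcal T\tilde D\preceq(1+Cc'\omega^{-2})\operatorname{Im}\tilde D$, and (9) gives
$$\mathsf d(D,\tilde D)\le C\omega^2y\varepsilon+(1-c\omega^{-2}/2)\,\mathsf d(D,\tilde D).$$
Rearrange and use $\|\tilde D-D\|\le\phi\,\mathsf d(D,\tilde D)/y$. ■

The measures of Section 4 are $\nu_j=(\mathsf M_{12})_{jj}$ and $\mu=N^{-1}\operatorname{tr}\mathsf M_{22}$.

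### A.2. The deterministic equivalent

**Proposition 8** *The resolvent $R=(H-\zeta)^{-1}$ satisfies*
$$\|\mathbb ER-M\|+\gamma^{-1/2}\|(\mathbb ER-M)_{12}\|_F\prec N^{-1/2}y^{-3}.$$
*For deterministic $A$, also $\operatorname{Var}(\operatorname{tr}AR)\prec y^{-4}\|A\|_F^2$.*

**Proof** For regular $D$ we have $\|T_D\|\le\|(\operatorname{Im}D)^{-1}\|\prec y$. The identity $T_D=\hat zJ(I-DT_D)$ then gives $\|T_D\|\prec|\hat z|$, and so $|h|\prec1$. Using (8) and $M_{12}=-(\Sigma_{11}-\zeta)^{-1}\Sigma_{12}M_{22}$, we get
$$\|\Sigma_D\|\prec\sqrt\gamma,\qquad\|\Sigma_D\|_F\prec\sqrt N,\qquad\|(M_D)_{12}\|_F\prec\sqrt\gamma\,y^{-2}. \tag{10}$$

Let $\tilde D=N^{-1}\operatorname{diag}(\mathbb E\operatorname{tr}R_{11},\mathbb E\operatorname{tr}R_{22})$. It is regular because $\mathfrak s^2\le CN$. Write $\tilde\Sigma,\tilde M$ for the corresponding matrices.

*Removing one sample.* Let $R'$ be the resolvent without the first sample $(\hat z,Y)$, and put $Q=Y^\top R'Y$. Woodbury's identity gives
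$$R=R'-R'YT_QY^\top R',\qquad RH_1=R'YT_QY^\top,\qquad T_Q=\hat zJ-\hat z^2JY^\top RYJ. \tag{11}$$
Thus $\sqrt\gamma\|T_Q\|\prec|z|+z^2\|Y\|^2$, and the right side has bounded moments of every order.

For $A$ independent of $Y$, the moment bounds for Gaussian quadratic forms give
$$\|\mathbb E_YY^\top AY\|\le CN^{-1/2}\|A\|_F,\qquad \|Y^\top AY-\mathbb E_YY^\top AY\|_{L^4(Y)}\le CN^{-1}\|A\|_F. \tag{12}$$
Applied to $R'AR'$, these show that $\|\operatorname{tr}A(R-R')\|_{L^2}\prec B^{-1/2}y^{-2}\|A\|_F$. The Efron–Stein inequality now gives the variance claim, and hence
$$\|\operatorname{tr}A(R'-\mathbb ER)\|_{L^2}\prec y^{-2}\|A\|_F. \tag{13}$$

Split $Q-\tilde D$ into $Q-\mathbb E_YQ$ and $\mathbb E_YQ-\tilde D$. The first part is bounded by (12). The second is independent of $Y$ and is bounded by (13) with $A=\Pi_k/N$. Since $T_Q-T_{\tilde D}=T_Q(\tilde D-Q)T_{\tilde D}$, we get $\gamma\|T_Q-T_{\tilde D}\|_{L^2}\prec N^{-1/2}/y$. Conditionally on $R'$, (8) yields
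$$\mathcal L[T_Q]=\tilde\Sigma+\epsilon_1\Pi_1+\epsilon_2\Pi_2+\mathcal E,$$
where $\epsilon_1$, $\epsilon_2$ and $\|\mathcal E\|_F$ have $L^2$ norms $\prec N^{-1/2}/y$.

*The approximate equation.* By (11) and exchangeability,
$$I+\zeta\mathbb ER=\mathbb E\big[R'\mathcal L[T_Q]\big],\qquad \mathbb ER'-\mathbb ER=B^{-1}\mathbb E\big[R'\mathcal L[T_Q]R'\big].$$
Therefore
$$\tilde M-\mathbb ER=\mathbb E[R'(\epsilon_1\Pi_1+\epsilon_2\Pi_2)]\tilde M+\mathbb E[R'\mathcal E]\tilde M+(\mathbb ER'-\mathbb ER)\tilde\Sigma\tilde M .$$
Put $\varepsilon=N^{-1/2}y^{-3}$. The last two terms have Frobenius norm $\prec\varepsilon$; for the third, use (10) and $B^{-1}\sqrt{N\gamma}=B^{-1/2}$. The first has operator norm $\prec\varepsilon$. So $\|\tilde M-\mathbb ER\|\prec\varepsilon$, and (10) then gives $\|\mathbb ER_{12}\|_F\prec\sqrt\gamma\,y^{-2}$.

The $12$ block of the first term is
$$\mathbb E[\epsilon_1R'_{11}]\tilde M_{12}+\mathbb E[\epsilon_2R'_{12}]\tilde M_{22}.$$
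By duality and (13), $\|\mathbb E[\epsilon_2R'_{12}]\|_F\prec\|\epsilon_2\|_{L^2}\sqrt\gamma\,y^{-2}$. The block thus has Frobenius norm $\prec\sqrt\gamma\,\varepsilon$. This proves the proposition with $\tilde M$ in place of $M$.

*Stability.* Taking traces gives $\|\tilde D-\mathcal T\tilde D\|\prec\varepsilon$, so $\|\tilde D-D\|\prec\varepsilon$ by Lemma 7. Apply (8) to
$$M-\tilde M=M\,\mathcal L[T_{\tilde D}-T_D]\,\tilde M .$$
The two scalar coefficients and the Frobenius norm of the remainder are $\prec\varepsilon$. In the $12$ block, each scalar term contains a factor $M_{12}$ or $\tilde M_{12}$. The bounds (10) finish the proof. ■

### A.3. Smooth profiles

The bound of Proposition 8 is at most $C\omega^{k_0-1}N^{-1/2}(1+|\zeta|)^{-3}$ for an absolute integer $k_0$. Let $\langle x\rangle=\sqrt{1+x^2}$, and let $\mathcal S_L$ be the class of smooth odd $f$ with
$$|f^{(k)}(x)|\le L\min(\langle x\rangle,\sqrt N)\,\langle x\rangle^{-k},\qquad0\le k\le k_0 .$$

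**Lemma 9** *For $f\in\mathcal S_L$, the matrix $\mathbb Ef(X)-\operatorname{diag}(\int f\,d\nu_j)$ has operator norm at most $CLN^{-1/2}$ and Frobenius norm at most $CL\sqrt\gamma N^{-1/2}$. Moreover, $\big|\mathbb E\|f(X)\|_F^2-N\int f^2d\mu\big|\le CL^2\sqrt N\log N$.*

**Proof** For compactly supported smooth $F$, the Helffer–Sjöstrand formula [5, Chapter 2] reads
$$F(s)=\frac1\pi\int_{\mathbb C}\frac{\bar\partial\tilde F(\zeta)}{s-\zeta}\,d^2\zeta,\qquad \tilde F(x+iy)=\chi\big(y/\langle x\rangle\big)\sum_{k<k_0}F^{(k)}(x)\frac{(iy)^k}{k!}.$$
If $|F^{(k)}(x)|\le A(x)\langle x\rangle^{-k}$ for $k\le k_0$, then
$$|\bar\partial\tilde F|\le CA(x)\langle x\rangle^{-1}(|y|/\langle x\rangle)^{k_0-1}\mathbf 1\{|y|\le2\langle x\rangle\}.$$
Integrating Proposition 8 bounds $\mathbb EF(H)-\int F\,d\mathsf M$, in the norm used there, by $CN^{-1/2}\int A(x)\langle x\rangle^{-3}dx$. Smooth truncation and bounded convergence extend this to bounded $F$. The integral is $O(L)$ for $F=f$ and $O(L^2\log N)$ for $F=f^2$. Finally, $\|f(X)\|_F^2=\operatorname{tr}\Pi_2f^2(H)$. ■

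## Appendix B. Muon risk updates

### B.1. Small singular values

The residual $z$ has the law of $g\|\Theta v\|$ for an independent standard normal $g$. Jensen's inequality gives $\|\Theta v\|^{-1/2}\le\sum_j\theta_j^2|v_j|^{-1/2}$. Hence, for every $\Theta$,
$$\mathbb E|z|^{-1/2}\le C. \tag{14}$$
Call a matrix map $g$ *equivariant* if $g(UAV^\top)=Ug(A)V^\top$ for all rotations $U,V$.

**Lemma 10 (Means of equivariant maps)** *If $g$ is equivariant and $\|g(\cdot)\|\le1$, then $F=\mathbb Eg(X)$ satisfies*
$$\|F\|_F^2\le C\gamma\log N\,\big(N^{-1}\mathbb E\|g(X)\|_F^2+\|F\|\big).$$

**Proof** Write $zuv^\top=Nw\,\bar u\bar v^\top$, where $\bar u=u/\|u\|$ and $\bar v=v/\|v\|$. Then $w=k\|u\|^2$, where $k=z\|v\|/(N\|u\|)$ is a function of $(\bar u,v)$. The $\chi^2_m$ density is at most one, so the conditional density of $w$ is at most $1/|k|$.

Compare this with the law in which $w$ is an independent standard normal. By (14), the relative entropy per sample is at most
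$$\mathbb E\log(1/|k|)+\tfrac12\mathbb Ew^2+1\le C\log N .$$
So the law of $X$ has relative entropy at most $CB\log N$ with respect to a law invariant under left and right rotations.

Take $(U,V)$ Haar distributed on $SO(m)\times SO(n)$, independent of $X$, and put $X_*=U^\top XV$. Under the invariant law, $(U,V)$ would be independent of $X_*$. By the chain rule, the conditional law of $(U,V)$ given $X_*$ has mean relative entropy at most $CB\log N$ with respect to Haar measure.

Haar measure on this group satisfies a logarithmic Sobolev inequality with constant $C/n$ for the Frobenius metric [12, Chapter 5]. It therefore satisfies $W_2^2(\cdot,\mathrm{Haar})\le(C/n)\,\mathrm{KL}(\cdot\,\|\,\mathrm{Haar})$ [13]. We can thus couple a Haar pair $(U',V')$, independent of $X_*$, so that
$$\mathbb E\|U-U'\|_F^2+\mathbb E\|V-V'\|_F^2\le\mathsf w:=C\gamma\log N .$$

Put $g_*=g(X_*)$. Since $g(X)=Ug_*V^\top$ and $\mathbb E[U'g_*V'^\top]=0$,
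$$\|F\|_F^2=\mathbb E\big\langle F,\ (U-U')g_*V'^\top+U'g_*(V-V')^\top+(U-U')g_*(V-V')^\top\big\rangle .$$
Haar invariance gives $\mathbb E\|FV'g_*^\top\|_F^2=\|F\|_F^2\,\mathbb E\|g_*\|_F^2/n$, and similarly for $U'$. Hence
$$\|F\|_F^2\le2\|F\|_F\big(\mathsf w\,\mathbb E\|g(X)\|_F^2/n\big)^{1/2}+\mathsf w\|F\|,$$
which implies the claim. ■

Call an equivariant map *$\epsilon$-small* if it keeps singular vectors, sends zero singular values to zero, and sends each singular value $x>0$ to a number of modulus at most $\min(1,\epsilon/x)$. An example is
$$g_\epsilon(x)=\frac2\pi\int_0^\epsilon\frac{x\,dy}{x^2+y^2}=\operatorname{sign}(x)-f_\epsilon(x),\qquad f_\epsilon(x)=\frac2\pi\arctan\frac x\epsilon .$$

**Lemma 11** *There are $c_0,c_2>0$ such that, for $N^{-c_2}\le\epsilon\le1$ and every $\epsilon$-small $g$,*
$$\mathbb E\|g(X)\|_F^2\le CN\epsilon^{1/8},\qquad \|\mathbb Eg(X)\|_F+\Big\|\int g_\epsilon\,d\mathsf M_{12}\Big\|_F\le C\sqrt{\gamma\log N}\,\epsilon^{1/32}.$$
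*If $\delta\le c_0$, the last two matrices have operator norm at most $C\epsilon^{1/16}$, and*
$$\|M_{12}(iy)\|+\gamma^{-1/2}\|M_{12}(iy)\|_F\le Cy^{-3/4}\qquad(0<y\le1). \tag{15}$$

**Proof** At $\zeta=iy$ write $a=i\alpha$, $b=i\beta$ and $\sigma^2=\alpha\beta/\gamma$. Then $\sigma\le C/(y\sqrt\gamma)$ and
$$h=(1+\sigma^2z^2)^{-1},\qquad d_j=(y+\alpha P_j)(y+\beta P_j)+S_j^2 .$$
By (14), $\mathbb Eh\le C\sigma^{-1/2}$, and both $|z|$ and $|u_j|$ exceed some $c$ with probability at least $1/2$. Consequently
$$P_j\ge c\min(1,\sigma^{-2}),\qquad \sigma^2P_j=1-\mathbb E[hu_j^2]\ge1-C\sigma^{-1/4},$$
$$\sum_jS_j^2\le\gamma\,\mathbb E[h^2z^2]\le C\gamma\min(1,\sigma^{-5/2}).$$

Choose $c_2$ so small that Proposition 8 gives $\|\mathbb ER-M\|\le\epsilon/(2\Lambda)$ at $y=\epsilon$. Since $m\ge n$, we have $\operatorname{Im}\operatorname{tr}R_{11}\ge\operatorname{Im}\operatorname{tr}R_{22}$, and so $y+\alpha\ge\beta$ at this point. Also
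$$g(X)^\top g(X)\preceq2\big(\epsilon\operatorname{Im}R_{22}(i\epsilon)-\Pi_{\ker X}\big). \tag{16}$$
The kernel contains the orthogonal complement of the $v^{(i)}$, so $\mathbb E\Pi_{\ker X}\succeq(1-\phi\gamma)_+I$. The diagonal entries $l_j$ of $y\operatorname{Im}M_{22}$ satisfy
$$l_j\le\frac y{y+\alpha P_j},\qquad \frac1N\sum_{j\le n}l_j=y\beta .$$

*Case $\delta\le c_0$.* Suppose first that $\sigma\le1$. At least $n/2$ indices have $S_j^2\le2\Lambda c_0$. The first equation of (3) gives
$$\alpha\ge\frac{c\,(y+\alpha)}{9(y+\alpha)(y+\beta)+2\Lambda c_0},$$
with $c$ independent of $c_0$. For small $c_0$ this forces $(y+\alpha)(y+\beta)\ge c$, and so $d_j\ge c+S_j^2$.

If instead $\sigma\ge1$, then $d_j\ge c\gamma\sigma^{-2}$, and so $\|M_{12}\|_F\le C\sigma^{3/4}$. Together these prove (15). Integrating (15) over $(0,\epsilon)$ bounds $\int g_\epsilon\,d\mathsf M_{12}$ in both norms.

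Now set $y=\epsilon$, so that $2(y+\alpha)^2\ge(y+\alpha)(y+\beta)$. We claim that $l_j\le(1-\phi\gamma)_++Cy^{1/8}$. We may assume that $y$ is small.

- If $\sigma\le1$, then $y+\alpha\ge c$, so $l_j\le Cy$.
- If $1\le\sigma\le y^{-1/2}$, then $y+\alpha P_j\ge c\sigma^{-2}\sqrt{\alpha\beta}\ge c/\sigma$, so $l_j\le C\sqrt y$.
- If $\sigma\ge y^{-1/2}$, then $\alpha\beta P_j\ge\gamma':=\gamma(1-Cy^{1/8})$, so $l_j\le y\beta/(y\beta+\gamma')$. Summing over $j$ gives $y\beta+\gamma'\le1/\phi$. Hence $l_j\le1-\phi\gamma'$.

This proves the claim. By (16), $\mathbb E[g(X)^\top g(X)]\preceq C\epsilon^{1/8}I$. This gives the second moment bound and $\|\mathbb Eg(X)\|\le C\epsilon^{1/16}$. Lemma 10 then gives the Frobenius bound.

*Case $\delta>c_0$.* At $y=\epsilon$ we have $\sigma\le1$, so $\beta\le C/(y+\alpha)\le C/\beta$. Thus $\sum_jl_j\le CN\epsilon$. By (16),
$$\|\mathbb Eg(X)\|_F^2\le\mathbb E\|g(X)\|_F^2\le CN\epsilon\le C\gamma\epsilon .$$
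Positivity of $\mathsf M$ and Cauchy–Schwarz give $(\int g_\epsilon\,d\nu_j)^2\le\int g_\epsilon^2\,d(\mathsf M_{22})_{jj}\le2l_j$. Sum over $j$. ■

### B.2. Proof of Theorem 1

**Proof** We have $\mathscr R(W-\eta O)=\mathscr R(W)-\eta\langle\Delta,O\rangle+\frac12\eta^2\|O\|_F^2$. It therefore suffices to prove the bounds on $\mathbb EO$ and to show that $\mathbb E\|O\|_F^2=\mathscr V+O(N^{1-c})$.

*Exact Muon.* The matrix $X$ has rank $\min(B,n)$ almost surely, since a minor of that order is a nonzero polynomial in the data. So $\|O\|_F^2=\mathscr V$. Write $\operatorname{sign}=f_\epsilon+g_\epsilon$, where $f_\epsilon\in\mathcal S_{C\epsilon^{-k_0}}$. Lemmas 9 and 11, with $\epsilon$ a sufficiently small negative power of $N$, give (4) and the operator norm bound.

We record one more consequence. Since $f_\epsilon(X)=\frac2\pi\int_\epsilon^\infty R_{12}(iy)\,dy$, Proposition 8 and Lemma 11 give, for such an $\epsilon$,
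$$\operatorname{Var}\langle A,\operatorname{sign}X\rangle\le C(\epsilon^{-C}+N\epsilon^{1/8})\|A\|_F^2\le CN^{1-c}\|A\|_F^2. \tag{17}$$

*Regularity of NS profiles.* For fixed $K$, direct differentiation gives $f\in\mathcal S_C$. For convergent $\Phi$, put $F_K(w)=\Phi^{\circ K}(w/\ell^K)$. Iterating $\Phi(w)=\ell w(1+O(|w|^2))$ shows that $F_K(w)=w+O(|w|^3)$ on a small complex disc $|w|\le r_0$, uniformly in $K$.

The interval $[r_0/(4\ell),1+c]$ lies in the basin of the superattracting fixed point $1$. It therefore has a complex neighborhood $\mathcal U$ on which $|\Phi^{\circ j}-1|\le C\ell^{-j}$ for all $j$.

Given real $w\in[r_0/2,(1+c)\ell^K]$, take the largest $j\le K$ with $w\ell^{-j}\ge r_0/(2\ell)$. Either $w\ell^{-j}<r_0/2$, or $F_{K-j}$ is the identity. In both cases $F_{K-j}(w'\ell^{-j})\in\mathcal U$ for complex $w'$ with $|w'-w|\le c'w$. Since $F_K(w')=\Phi^{\circ j}(F_{K-j}(w'\ell^{-j}))$, we get $|F_K-1|\le C/w$ on that disc. Cauchy's estimates give, for real $|w|\le(1+c)\ell^K$,
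$$|F_K^{(k)}(w)|\le C_k\langle w\rangle^{-k},\qquad |F_K(w)-\operatorname{sign}w|\le C\min(1,1/|w|). \tag{18}$$
Now $\Phi^{\circ K}(x/\mathfrak s)=F_K(\lambda x)$ and $1/\lambda\le C\sqrt N$. So for $\lambda\le N^{c_1}$ the profile lies in $\mathcal S_L$ with $L=CN^{c_1k_0}$. Fix $c_1\le\min(c_2,1/(100k_0))$.

*Concentration of the normalization.* The matrix $zuv^\top$ has a covariance operator of bounded norm, and $\mathbb E\|zuv^\top\|_F^4\le CN^4$. Expand $\|X\|_F^2$ about $\mathbb EX$. The linear, diagonal and off-diagonal sums have variances at most $C\gamma/N$, $CN^2/B$ and $C$, respectively. Hence
$$\mathbb E(\|X\|_F-\mathfrak s)^2\le\operatorname{Var}(\|X\|_F^2)/\mathfrak s^2\le C/\gamma. \tag{19}$$

*NS Muon with $\lambda>N^{c_1}$.* By (18), $(O-\operatorname{sign}X)\mathbf 1\{\|X\|_F\le2\mathfrak s\}$ is a constant multiple of an $N^{-c_1}$-small map, so Lemma 11 applies to it. The complementary event has probability at most $C/B$, and on it $\|O-\operatorname{sign}X\|_F\le2\sqrt n$. The estimates for exact Muon therefore carry over.

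*NS Muon with $\lambda\le N^{c_1}$.* Here $O=f(\mathfrak sX/\|X\|_F)$. The equivariant map $g(X)=O-f(X)$ satisfies
$$\|g(X)\|_F\le L\,\big|\|X\|_F-\mathfrak s\big|,\qquad \|g(X)\|\le L\,\big|\|X\|_F-\mathfrak s\big|\,\frac{\|X\|}{\|X\|_F}.$$
By (19), $\mathbb E\|g(X)\|_F^2\le CL^2/\gamma$. With Lemma 9 this settles the second moment, and also the mean when $\gamma\ge N^{1/4}$.

For $\gamma<N^{1/4}$, put $\bar H_i=H_i-\mathbb EH_i$. We have $\mathbb EH_1^2\preceq(C/B)I$ and $\mathbb E\operatorname{tr}H_1^4\le C/\gamma^2$, so
$$\mathbb E\operatorname{tr}\Big(\sum_i\bar H_i\Big)^4\le B\,\mathbb E\operatorname{tr}\bar H_1^4+3B^2\operatorname{tr}\big[(\mathbb E\bar H_1^2)^2\big]\le CN .$$
Hence the rotation-invariant event
$$\big\{\|X\|\le2N^{3/8},\ \big|\|X\|_F-\mathfrak s\big|\le N^{1/16}\big\}$$
has probability at least $1-CN^{-1/8}$. On it, $\|g(X)\|\le CLN^{-1/16}$. Lemma 10 on this event and Cauchy–Schwarz on its complement give $\|\mathbb Eg(X)\|_F\le CL\sqrt{\gamma\log N}\,N^{-1/16}$. Lemma 9 completes the proof. ■

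## Appendix C. Asymptotic behavior of the Muon risk

Here $B\ge n$ and Muon is exact. Almost surely no $\Delta_t$ vanishes. Indeed, $\Delta_{t+1}=0$ would force $\Delta_t^\top G$ to be symmetric, which is a nontrivial polynomial condition on the batch. Thus $\|O_t\|=1$ and $\|O_t\|_F^2=n$.

Put $\xi_t=O_t-\mathbb E[O_t|\mathscr F_t]$, so that $\|\xi_t\|\le2$. We use the following inequality [15]: for $p\ge2$, a matrix martingale started at zero satisfies
$$(\mathbb E\|\mathcal M_t\|_p^p)^{2/p}\le(p-1)\sum_{s<t}(\mathbb E\|\mathcal M_{s+1}-\mathcal M_s\|_p^p)^{2/p}. \tag{20}$$

### C.1. Proof of Corollary 3

**Proof** Fix $y>0$, use the notation of Lemma 11, and put $x_j=\sqrt\gamma\theta_j$. Since $0\le1-h\le Cz^2/(\gamma y^2)$, Wick's formula and Bessel's inequality give
$$P_j=1+2\theta_j^2+O(\gamma^{-1}y^{-2}),\qquad \sum_j(S_j-x_j)^2\le C\gamma^{-1}y^{-4}.$$
Also $N^{-1}\sum_j(\theta_j^2+S_j^2)\to0$ and $d_j\ge y^2$. So every limit point of $(\alpha,\beta)$ solves
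$$\alpha=\frac{\phi}{y+\beta},\qquad \beta=\frac{\phi^{-1}}{y+\alpha}.$$
The product $w=\alpha\beta$ is then the unique root $w(y)\in(0,1/\phi)$ of $y^2=(\phi-w)(\phi^{-1}-w)/w$, and $(y+\alpha)(y+\beta)=1/w$.

Uniformly over the indices with $\theta_j\le\gamma^{-1/4}$, we obtain
$$\frac{S_j}{d_j}=\frac{x_jw}{1+x_j^2w}+o(x_j)+O(|S_j-x_j|).$$
There are at most $\sqrt\gamma$ other indices. They contribute $O(\gamma^{1/4})$ to the Euclidean norm of the difference.

Now $\psi_j=\frac2\pi\int_0^\infty(S_j/d_j)\,dy$, and integration by parts in (6) gives
$$\psi(x)=\frac2\pi\int_0^\infty\frac{x\,w(y)}{1+x^2w(y)}\,dy. \tag{21}$$
To apply dominated convergence, use $w(y)\le\min(1,y^{-2})$, the bound (15) for $y\le1$, and $|S_j|/d_j\le|S_j|/y^2$ for $y\ge1$. Together with Theorem 1 this gives both norm estimates.

By (21), $\psi(x)/x$ decreases strictly from $\kappa$ to $0$ on $(0,\infty)$. The drift divided by $\rho\sqrt\gamma$ is $\sum_j\theta_j^2\psi(x_j)/x_j+o(1)$, which proves the criterion. ■

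Formula (21) also gives $|\psi'|\le\kappa$ and $|\psi'(x)-\kappa|\le C\min(1,x^2)$.

### C.2. Proof of Theorem 4

**Proof** Along (7) we have $e\ge0$ and
$$\hat\eta^2\ge(\varrho^2)'\ge-2\kappa\hat\eta\varrho+\hat\eta^2/\phi\ge-\phi\kappa^2\varrho^2 .$$
So the solution exists on $[0,\tau_0]$ with $c\le\varrho\le C$. Its derivative is bounded and equicontinuous in Euclidean norm, uniformly in $N$.

Let $\Psi(A)=\gamma^{-1/2}\psi(\sqrt\gamma A)$, which is $\kappa$-Lipschitz by (2). Corollary 3 gives, with errors in Frobenius norm,
$$\Delta_{t+1}=\Delta_t-\delta\hat\eta\,\Psi(\Delta_t/\|\Delta_t\|_F)-\eta_t\xi_t+o(\delta). \tag{22}$$
Here and below $\hat\eta$, $\varrho$, $e$ and $s_j$ are evaluated at $t\delta$.

Let $\bar\Delta_t=\operatorname{diag}(s_j)$ in the singular bases of $\Delta_0$. Define $E_0=0$ and
$$E_{t+1}=(1-\delta\kappa\hat\eta/\varrho)E_t-\eta_t\xi_t .$$
Then $E_t$ is a deterministic scalar of order one times a martingale with increments $O(\eta_t)\xi_t$, and $\sum_t\eta_t^2\le C/N$. The following hold in probability, uniformly in $t\le\tau_0/\delta$.

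1. We have $\|E_t\|_F=O(1)$ and $\|E_t\|_4^2=O(N^{-1/2})$. This follows from (20) and Doob's inequality.
2. We have $\langle\bar\Delta_t,E_t\rangle=o(1)$. For a fixed matrix in place of $\bar\Delta_t$, this follows from (17) and Doob's inequality. The curve $\bar\Delta$ is uniformly Lipschitz, so a finite net suffices.
3. We have $\|E_t\|_F^2=e+o(1)$. Since $\|\mathbb E[O_t|\mathscr F_t]\|_F=O(\sqrt\gamma)$, we have $\|\xi_t\|_F^2=n(1+o(1))$. Expanding $\|E_{t+1}\|_F^2$ gives the Euler scheme for $e$, an error $o(\delta)$, and a martingale increment. By (17) these increments have total variance $O(N^{-c})$.

Thus $\hat\Delta_t=\bar\Delta_t+E_t$ satisfies $\|\hat\Delta_t\|_F=\varrho+o(1)$.

The function $\varphi(x)=\psi(x)-\kappa x$ satisfies $|\varphi(x)-\varphi(x')|^2\le C(|x|+|x'|)|x-x'|^2$. By (2),
$$\|\varphi(H)-\varphi(H')\|_F^2\le C\operatorname{tr}\big[(|H|+|H'|)(H-H')^2\big]\le C(\|H\|_F+\|H'\|_F)\|H-H'\|_4^2 .$$
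Apply this to $\mathcal H(\sqrt\gamma\hat\Delta_t/\varrho)$ and $\mathcal H(\sqrt\gamma\bar\Delta_t/\varrho)$. By item 1,
$$\big\|\Psi(\hat\Delta_t/\varrho)-\Psi(\bar\Delta_t/\varrho)-\kappa E_t/\varrho\big\|_F^2=O\big(\sqrt\gamma\,\|E_t\|_4^2\big)=O(\sqrt\delta).$$

Hence $\hat\Delta_t$ also satisfies (22), with the same noise and the same initial value. Subtract the two recursions and use
$$\Big\|\frac A{\|A\|_F}-\frac{A'}{\|A'\|_F}\Big\|_F\le\frac{2\|A-A'\|_F}{\|A'\|_F}.$$
Gronwall's lemma gives $\max_t\|\Delta_t-\hat\Delta_t\|_F\to0$ in probability. ■

### C.3. Proof of Theorem 5

**Proof** Normalize $\rho_0=1$ and put $\mathsf k=\phi\kappa^2$. Note that $\gamma/r=B/(Nr)$, that $n\delta=\gamma/\phi$, and that $T$ steps use $T\delta N^2$ samples. Fix a small $\epsilon>0$.

*Lower bounds.* Corollary 3 gives $|\langle\Theta,\mathbb EO\rangle|\le(\kappa+o(1))\sqrt\gamma$ for every $\Theta$. Completing the square, any schedule satisfies
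$$\mathbb E[\rho_{t+1}^2|\mathscr F_t]\ge\vartheta\rho_t^2+\epsilon n\eta_t^2,\qquad \vartheta=1-\frac{(\mathsf k+o(1))\,\delta}{1-\epsilon}. \tag{23}$$
If $\mathbb E\rho_T^2\le q$, iterating gives
$$\vartheta^T+\epsilon n\sum_{t<T}\vartheta^{T-1-t}\,\mathbb E\eta_t^2\le q. \tag{24}$$
In particular $\vartheta^{-T}\ge1/q$.

Next, $|\langle\Delta_0,O_t\rangle|\le\|\Delta_0\|_1=\sqrt r$, while $\mathbb E\langle\Delta_0,\Delta_T\rangle\le\sqrt q$. Hence
$$\sum_{t<T}\mathbb E|\eta_t|\ge(1-\sqrt q)/\sqrt r. \tag{25}$$
Cauchy–Schwarz with the weights in (24) yields
$$\frac{(1-\sqrt q)^2}r\le\frac q{\epsilon n}\cdot\frac{\vartheta^{-T}}{1-\vartheta},$$
so $\vartheta^{-T}\ge c_q\epsilon\gamma/r$. Take logarithms in the two bounds on $\vartheta^{-T}$ and let $\epsilon\downarrow0$. This gives the lower bound on $\mathsf S_q$ in both cases.

If $\mathbb E\rho_t^2\le C$ throughout, summing (23) with $\epsilon=1/2$ gives $n\sum_t\mathbb E\eta_t^2\le C(1+T\delta)$. With (25) this yields $c_q\gamma/r\le T\delta(1+T\delta)$, which is the last claim of the theorem.

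*Upper bound: the first step.* Call a state *spread* if $\sqrt\gamma\|\Theta\|\le\epsilon$. If $\gamma/r\to0$, the initial state is spread. If $\gamma/r\to\infty$, take one step with $\eta_0\sqrt n=3\sqrt{\gamma/r}/\epsilon$. Then
$$|\rho_1-\eta_0\sqrt n|\le1,\qquad \|\Delta_1\|\le r^{-1/2}+\eta_0 .$$
So $\Delta_1$ is spread and $\rho_1^2\le16\gamma/(r\epsilon^2)$.

*Upper bound: the descent.* From a spread state use $\eta_t=\kappa\sqrt\gamma\rho_t/n$, in blocks of $\lceil1/\delta\rceil$ steps. Consider one block, rescaled to begin at $t=0$ with $\rho_0=1$. Stop if $\rho_t>2$ or $\sqrt\gamma\|\Theta_t\|>2\epsilon$. Before stopping, the two estimates of Corollary 3 and $\psi(x)=\kappa x+O(|x|^3)$ give
$$\rho_{t+1}^2=(1-\mathsf k\delta)\rho_t^2+O(\epsilon^2\delta)-2\eta_t\langle\Delta_t,\xi_t\rangle,$$
$$\Delta_{t+1}=(1-\mathsf k\delta)\Delta_t+O(\epsilon^3\delta/\sqrt\gamma)-\eta_t\xi_t,$$
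where the second error is in operator norm. Divide both by $(1-\mathsf k\delta)^{t+1}$ and sum.

The stopped scalar martingale has increments $O(\sqrt\delta)$ and, by (17), predictable variance $O(N^{-c})$. Freedman's inequality [7] bounds the probability that its modulus ever exceeds $\epsilon^2$ by
$$2\exp\Big(-\frac{c\epsilon^4}{N^{-c}+\epsilon^2\sqrt\delta}\Big)\le N^{-10},$$
because $\sqrt\delta\log N\to0$. For the stopped matrix martingale, use (20) with $p=10\log N$ and Doob's inequality. Its operator norm stays below $C\sqrt{\log N/N}=o(\gamma^{-1/2})$ with probability at least $1-N^{-10}$.

On these events, up to and including the stopping time,
$$\rho_t^2=\exp(-\mathsf kt\delta)+O(\epsilon^2),\qquad \sqrt\gamma\|\Theta_t\|\le\epsilon\exp(-\mathsf kt\delta/2)+O(\epsilon^3).$$
For small $\epsilon$, the block is therefore not stopped. It ends in a spread state and multiplies $\rho^2$ by $\exp(-\mathsf k+O(\epsilon^2))$.

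Only $O(\log N)$ blocks are needed, the last possibly partial. If the last displayed bounds ever fail, set all later learning rates to zero. The risk is then $O(N/\epsilon^2)$, so failures contribute $o(1)$ to its expectation.

Let $\rho_*$ be the norm of the first spread state. The target is reached with
$$T\delta\le(1+O(\epsilon))\,\mathsf k^{-1}\log(\rho_*^2/q)+O(\epsilon).$$
Letting $N\to\infty$ and then $\epsilon\downarrow0$ proves the upper bound. ■

### C.4. Proof of Theorem 6

**Proof** For one sample put $p=\Theta v/\|\Theta v\|$ and $g=\langle u,p\rangle$. Let $\tilde u=u+(g'-g)p$, where $g'$ is a fresh standard normal. Then $\tilde u$ is standard Gaussian and independent of $(v,z)$, and $zu=z\tilde u+g(g-g')\Theta v$. Summing over the batch gives
$$X=\frac{Z\hat C^{1/2}}{\sqrt N}+\sqrt\gamma\,\Theta\cdot\frac1B\sum_ig_i(g_i-g_i')v^{(i)}v^{(i)\top},\qquad \hat C=\frac1B\sum_iz_i^2v^{(i)}v^{(i)\top},$$
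where $Z$ is standard Gaussian and independent of $\hat C$.

Since $\mathbb E\hat C=I+2\Theta^\top\Theta$,
$$\mathbb E\|\hat C^{1/2}-I\|_F^2\le\mathbb E\|\hat C-I\|_F^2\le4+CN^2/B .$$
The second term of $X$ has mean $\sqrt\gamma\Theta$ and total variance at most $C\gamma N/B=C$. So $X'=\sqrt\gamma\Theta+Z/\sqrt N$ satisfies $\mathbb E\|X-X'\|_F^2\le C$.

We argue by induction on $t$. After conditioning and passing to subsequences, we may treat $A=\sqrt N\Delta_t$ as deterministic, with singular value law tending to $\pi_t$. Then $X$ is within $o(\sqrt N)$, in Frobenius norm and in probability, of
$$X''=\sqrt{\delta_\infty}\,A/\varrho_t+Z/\sqrt N .$$
For fixed $\epsilon$, Lemma 11 applied to $\operatorname{sign}(x)\min(1,\epsilon/|x|)$ controls the small singular values of $X$. The Hoffman–Wielandt inequality transfers this control to $X''$. With (2), both $\operatorname{sign}X$ and $\operatorname{sign}X''$ are therefore approximated by $f_\epsilon(X'')$ in the norm $N^{-1/2}\|\cdot\|_F$, as $N\to\infty$ and then $\epsilon\downarrow0$.

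Truncate the singular values of $A$ and approximate $f_\epsilon$ by an odd polynomial on a compact interval. Both $\sqrt N\Delta_{t+1}$ and the matrix in the theorem are then arbitrarily close, in this norm, to one fixed polynomial in the truncated $A$, $Z/\sqrt N$ and their transposes.

Realize $Z$ as the off-diagonal block of a GOE matrix. A GOE matrix is almost surely asymptotically free from bounded deterministic matrices with a joint limiting distribution [1, Theorem 5.4.5]. So the singular value law of the polynomial converges to a deterministic limit, which depends on $A$ only through $\pi_t$. By Hoffman–Wielandt, these limits form a Cauchy family in $W_2$ as the approximation improves. Their limit is $\pi_{t+1}$, and convergence in $W_2$ gives convergence of the risk. ■
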